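# A Short Proof of the Convergence Bound for Cooperative Gradient Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work gives a short, self-contained proof of the convergence theorem of Weng, Ren, Xiao, and Skoglund for cooperative gradient coding (CoGC). Their theorem bounds the smallest expected squared gradient of the global model, with probability above 99.86%, when each aggregation either succeeds exactly or fails. The original argument starts from three imported lemmas and then approximates a ratio of random sums by a Gaussian variable. We use one descent inequality, Chebyshev's inequality, and a union bound. The key observation is that, as long as the gradient stays above the target, the expected loss decreases, and this decrease already controls the drift of the clients. The proof gives a smaller bound, needs no assumption on data heterogeneity, and has an explicit failure probability that tends to zero.

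## I. Introduction

Federated learning (FL) trains a shared model on data that remain with the clients. When links to the parameter server (PS) are unreliable, some updates are lost and the aggregate may be biased. Gradient coding, due to Tandon et al. [3], recovers an exact sum despite such losses, but requires replicated data. In CoGC, Weng et al. [1], [2] let clients exchange updates instead. The PS then obtains either the exact average or nothing. If clients keep training after a failure, the resulting algorithm is local stochastic gradient descent (SGD) with geometrically distributed gaps between averaging steps.

Local SGD has been analyzed in two main ways. Stich [4] follows a virtual average of the local models. Koloskova et al. [5] use this method for random communication patterns, and Qin et al. [6] use it for arbitrary deterministic gaps. The non-convex bounds in [5], [6] average over all virtual iterates, including those the PS never sees. Karimireddy et al. [7] and Wang et al. [8] instead treat a whole round as one inexact gradient step, supported by a separate lemma on client drift. These non-convex analyses assume bounded dissimilarity between the clients' gradients.

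Another line of work bounds gradients by function values. Khaled and Richtárik [9] do so for SGD. Das et al. [10] and Huang et al. [11] do so to analyze federated averaging without bounded dissimilarity, and Wang et al. [12] study partial participation under the variance condition of [9].

The main convergence result for CoGC is [1, Theorem 1]. Its proof begins with an inequality obtained from Lemmas 2–4 of the supplement to [2]. That inequality leads to a ratio of two correlated random sums. The authors drop higher-order terms, compute four moments of the geometric law, and apply the central limit theorem, the delta method, and the three-sigma rule. The errors of these approximations are not bounded. We show that the distribution of this ratio is not needed.

### A. Contributions

**(C1)** We prove one estimate for local SGD with arbitrary fixed averaging times (Lemma 1). Client drift is bounded by a single linear inequality. No virtual sequence, drift recursion, or weighted telescoping sum is used.

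**(C2)** We deduce [1, Theorem 1], with its constants, from two elementary tail bounds (Theorem 1). The heterogeneity term and the variance correction can both be deleted from the bound. The required training length does not depend on the objective.

**(C3)** The proof in [1] lets $T$ count successful recoveries, and we do the same. As a complement, we show what changes if $T$ counts all attempts (Proposition 1). This is not needed for (C2).

The ingredients are known. The round-level viewpoint is that of [7], [8], and bounding local gradients by the loss follows [9]–[11]. The alternative "small gradient or sufficient decrease" is classical in optimization [13]. Our contribution is to combine them so that the drift analysis and the distributional analysis nearly disappear. The separate result on GC$^+$ decoding, [1, Theorem 2], is not treated here.

### B. Paper Organization

Section II describes the model and the bound to be proved. Section III states the results, and Section IV concludes. Appendices A and B contain the entire proof of the main theorem. Appendix C proves Proposition 1.

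## II. System Model and Preliminaries

### A. Distributed Training

A PS and $M$ clients minimize

$$F(\boldsymbol g)=\sum_{m=1}^M\omega_mF_m(\boldsymbol g),\qquad \omega_m\ge0,\qquad\sum_{m=1}^M\omega_m=1. \tag{1}$$

Put $w=\sum_m\omega_m^2$. Then $Mw\ge1$, with equality for the uniform weights used in [1]. We write $[n]=\{1,\dots,n\}$.

An *epoch* is the period between two successful recoveries. In epoch $r$, every client starts from the global model, $\boldsymbol g_{m,r}^0=\boldsymbol g_r^0$, and takes $K_r$ steps. The PS then recovers the exact average:

$$\boldsymbol g_{m,r}^i=\boldsymbol g_{m,r}^{i-1}-\eta\nabla F_m(\boldsymbol g_{m,r}^{i-1},\xi_{m,r}^i),\quad i\in[K_r],\qquad\quad \boldsymbol g_{r+1}^0=\sum_{m=1}^M\omega_m\boldsymbol g_{m,r}^{K_r}. \tag{2}$$

The initial model $\boldsymbol g_1^0$ is fixed, and the samples $\xi_{m,r}^i$ are drawn independently.

### B. Communication Model

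Recovery is attempted after every $I$ local steps. Each attempt fails with probability $P_O<1$, independently of the other attempts and of the samples. After a failure, clients continue from their local models. This is Design 2 of [1].

Put $q=1-P_O$. Then $K_r=IR_r$, where $\boldsymbol R=(R_1,R_2,\dots)$ consists of independent copies of a geometric variable $R$ with

$$\mathbb P(R>k)=P_O^k\quad(k=1,2,\dots),\qquad \mathbb ER=\frac1q,\qquad\operatorname{Var}R=\frac{P_O}{q^2}. \tag{3}$$

Performance over $n$ epochs is measured by

$$\Gamma_n=\min_{r\in[n]}\mathbb E\left[\|\nabla F(\boldsymbol g_r^0)\|^2\,\middle|\,\boldsymbol R\right].$$

Thus the expectation is over the samples, and probability statements about $\Gamma_n$ refer to the outages.

### C. The Convergence Bound of CoGC

The assumptions of [1] are as follows.

**Assumption 1** (Smoothness and Lower Bound). Each $F_m$ has an $L$-Lipschitz gradient and satisfies $F_m\ge F^\star$.

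**Assumption 2** (Gradient Noise). For all $m$ and $\boldsymbol x$, the vector $\nabla F_m(\boldsymbol x,\xi)-\nabla F_m(\boldsymbol x)$ has mean zero and expected squared norm at most $\sigma^2$.

**Assumption 3** (Heterogeneity). For all $m$ and $\boldsymbol x$, $\|\nabla F_m(\boldsymbol x)-\nabla F(\boldsymbol x)\|^2\le D_m^2$.

We need Assumption 3 only to name the constants $D_m$ in the original bound. Put $\Delta=F(\boldsymbol g_1^0)-F^\star$ and

$$\mathcal J_1=\frac R2-2I\sqrt{\frac MT}R^2,\qquad \mathcal J_2=\frac{L\Delta}{I\sqrt{MT}}+\sqrt{\frac MT}\left(\frac{w\sigma^2}2R+2IR^2\sum_{m=1}^M\omega_mD_m^2\right). \tag{4}$$

Let $\mu_j$ and $\sigma_j$ be the mean and standard deviation of $\mathcal J_j$. Then [1, Theorem 1] asserts that, for $\eta=\frac1L\sqrt{M/T}$ and all sufficiently large $T$,

$$\Gamma_T\le\epsilon(P_O):=\frac{\mu_2}{\mu_1}+\frac3T\left(\frac{\sigma_2^2}{\mu_1^2}+\frac{\mu_2^2\sigma_1^2}{\mu_1^4}+\frac{2\mu_2\sigma_1\sigma_2}{\mu_1^3}\right) \tag{5}$$

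with probability greater than 99.86%.

**Remark 1** (Reading the Original Statement). The constants in (5) are defined in [1, Appendix A]. Four points need comment.

1. The initial gap is printed there as $F^\star-F(\boldsymbol g_r^0)$, and we read it as $\Delta$. The sign must be corrected: with $-\Delta<0$ in its place and $\sigma=D_m=0$, the right side of (5) is negative for large $T$.
2. The weights written $p_m$ in that appendix are read as the aggregation weights $\omega_m$.
3. That appendix sums over $T$ independent geometric variables, so $T$ is the number of epochs. Section III-C treats the other way of counting.
4. We use only that $\sigma_1,\sigma_2\ge0$. Their printed expansions play no role.

## III. Performance Analysis

### A. Fixed Recovery Times

We first fix the epoch lengths. Only their sum and their maximum matter.

**Lemma 1** (Descent with Arbitrary Epoch Lengths). *Let Assumptions 1 and 2 hold. Run (2) with any $\eta>0$ and fixed positive integers $K_1,\dots,K_n$, whose sum is $N$ and whose maximum is $K$. Put*

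$$B=\sqrt{2L\Delta}+\sigma,\qquad\nu=\eta Lw\sigma^2.$$

*Then, for every $0<\theta\le1/12$,*

$$\min_{r\in[n]}\mathbb E\|\nabla F(\boldsymbol g_r^0)\|^2\le\max\left\{\nu+\frac{\Delta}{(1-3\theta)\eta N},\ \left(\frac{\eta LKB}{\theta}\right)^2\right\}. \tag{6}$$

*Proof.* See Appendix A. ∎

The first entry of the maximum has the form of the usual bound for minibatch SGD. The second accounts for all client drift. It is quadratic in $\eta$, so a crude bound on $K$ will suffice.

### B. Convergence Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\eta=\frac1L\sqrt{M/T}$, and put*

$$\epsilon_0=\frac1{\sqrt{MT}}\left(\frac{2qL\Delta}I+Mw\sigma^2\right),\qquad\rho_T=\left\lfloor\frac{\sqrt q\,T^{1/4}}{17M^{3/4}I^{3/2}}\right\rfloor. \tag{7}$$

*If $\rho_T\ge1$, then*

$$\mathbb P(\Gamma_T\le\epsilon_0)\ge1-\frac{9P_O}T-TP_O^{\rho_T}, \tag{8}$$

*and, for any values of the $D_m$,*

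$$\epsilon_0\le\frac{\mu_2}{\mu_1}\le\epsilon(P_O). \tag{9}$$

*In particular, (5) holds with probability greater than 99.86% for all $T$ above a threshold depending only on $M$, $I$, and $P_O$.*

*Proof.* See Appendix B. ∎

**Remark 2** (Why No Gaussian Approximation Is Needed). The term $R/2$ in $\mathcal J_1$ credits a step with half of its first-order decrease. Lemma 1 with $\theta=1/12$ keeps three quarters. The total number of steps may therefore fall a third below its mean without violating (5), and Chebyshev's inequality handles a deviation of that size. Since (9) does not use the correction term in (5), that term may be replaced by any nonnegative quantity.

**Remark 3** (Size of the Threshold). No threshold on $T$ is specified in [1]. Ours is explicit but large, since $\rho_T\ge1$ already means $T\ge17^4M^3I^6/q^2$. Neither result covers the simulation setting of [1], namely $M=10$, $I=5$, $T=100$, where $\mu_1<0$.

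### C. Counting Attempts Instead of Recoveries

One may instead stop at the first successful recovery at or after the $T$-th attempt. The number of epochs is then $S=\min\{n:R_1+\dots+R_n\ge T\}$. The rate $O(1/\sqrt T)$ is unchanged, but the constant in (5) can fail.

**Proposition 1** (A Budget of $T$ Attempts). *Let Assumptions 1 and 2 hold and let $\eta=\frac1L\sqrt{M/T}$. Fix $M$, $I$, and $P_O$, and let $T\to\infty$.*

*(i) If $P_O<1/2$, then $\Gamma_S\le\epsilon_0$ with probability tending to one.*

*(ii) For every $P_O<1$, the same holds after replacing $2q$ in $\epsilon_0$ by $\max\{2q,4/3\}$.*

*(iii) If $P_O>1/2$, fix any $L,\Delta>0$. For every sufficiently large $T$, there is a problem with these constants and $\sigma=D_m=0$ for which $\Gamma_S>\epsilon(P_O)$ with probability one.*

*Proof.* See Appendix C. ∎

Hence, for (5) to hold for every $P_O$ with a threshold determined by the problem constants, $T$ must count recoveries rather than attempts.

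## IV. Conclusion

The convergence bound of CoGC follows from one descent estimate and two facts about the outages: the total training length is not much below its mean, and no epoch is very long. The argument involves no approximation and does not use bounded heterogeneity. It also replaces the confidence level of 99.86% by an explicit probability tending to one.

## Appendix A: Proof of Lemma 1

Every function $f$ with an $L$-Lipschitz gradient, in particular $F$ and each $F_m$, satisfies [13, Lemma 1.2.3]

$$f(\boldsymbol x+\boldsymbol v)\le f(\boldsymbol x)+\langle\nabla f(\boldsymbol x),\boldsymbol v\rangle+\tfrac L2\|\boldsymbol v\|^2. \tag{10}$$

Taking $f=F_m$ and $\boldsymbol v=-\nabla F_m(\boldsymbol x)/L$ gives

$$\|\nabla F_m(\boldsymbol x)\|^2\le2L\,(F_m(\boldsymbol x)-F^\star). \tag{11}$$

Write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. By Assumptions 1 and 2, this norm is finite for every iterate. Let $U$ be a random client, independent of the samples, with $\mathbb P(U=m)=\omega_m$. Jensen's inequality gives $\|\sum_m\omega_mX_m\|_{\rm rms}\le\|X_U\|_{\rm rms}$ for any vectors $X_m$ determined by the samples.

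Let $\gamma=\min_r\|\nabla F(\boldsymbol g_r^0)\|_{\rm rms}$. We may assume

$$\gamma^2>\nu\qquad\text{and}\qquad\theta\gamma>\eta LKB, \tag{12}$$

since otherwise (6) already holds. We claim that, for every $r\in[n]$,

$$\mathbb EF(\boldsymbol g_{r+1}^0)\le\mathbb EF(\boldsymbol g_r^0)-(1-3\theta)\,\eta K_r\,(\gamma^2-\nu). \tag{13}$$

Summing (13) and using $F\ge F^\star$ gives $(1-3\theta)\eta N(\gamma^2-\nu)\le\Delta$, which proves (6).

We prove (13) by induction on $r$. Put $\boldsymbol x=\boldsymbol g_r^0$, $h=\eta K_r$, and $a=\|\nabla F(\boldsymbol x)\|_{\rm rms}\ge\gamma$. The earlier instances of (13), if any, give $\mathbb EF(\boldsymbol x)-F^\star\le\Delta$. Hence, by (11),

$$a\le\|\nabla F_U(\boldsymbol x)\|_{\rm rms}\le\sqrt{2L\Delta}\le B.$$

With (12), this yields $LhB<\theta a\le\theta B$. In particular, $Lh<\theta$.

*1) Drift.* Let $\delta=\max_{0\le i\le K_r}\|\boldsymbol g_{U,r}^i-\boldsymbol x\|_{\rm rms}$. Each stochastic gradient of client $U$ in this epoch has rms norm at most $\|\nabla F_U(\boldsymbol x)\|_{\rm rms}+L\delta+\sigma\le B+L\delta$. The triangle inequality over at most $K_r$ steps gives

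$$L\delta\le Lh(B+L\delta)\le\theta a+\theta L\delta,\qquad\text{so}\qquad L\delta\le\frac{\theta a}{1-\theta}. \tag{14}$$

*2) Descent.* Let $\boldsymbol z_m^i=\nabla F_m(\boldsymbol g_{m,r}^{i-1},\xi_{m,r}^i)-\nabla F_m(\boldsymbol g_{m,r}^{i-1})$. By (2), $\boldsymbol g_{r+1}^0=\boldsymbol x-h\boldsymbol u-\eta\boldsymbol z$, where

$$\boldsymbol u=\frac1{K_r}\sum_{i=1}^{K_r}\sum_{m=1}^M\omega_m\nabla F_m(\boldsymbol g_{m,r}^{i-1}),\qquad\boldsymbol z=\sum_{i=1}^{K_r}\sum_{m=1}^M\omega_m\boldsymbol z_m^i.$$

Smoothness and Jensen's inequality give $\|\boldsymbol u-\nabla F(\boldsymbol x)\|_{\rm rms}\le L\delta$. By (14) and the Cauchy–Schwarz inequality,

$$\mathbb E\langle\nabla F(\boldsymbol x),\boldsymbol u\rangle\ge\left(1-\frac\theta{1-\theta}\right)a^2,\qquad\|\boldsymbol u\|_{\rm rms}\le\frac a{1-\theta}.$$

Order the samples by epoch, then step, then client. Each $\boldsymbol z_m^i$ has mean zero given the earlier samples. These vectors are therefore orthogonal in mean square to each other and to $\nabla F(\boldsymbol x)$, so

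$$\mathbb E\langle\nabla F(\boldsymbol x),\boldsymbol z\rangle=0,\qquad L\eta^2\|\boldsymbol z\|_{\rm rms}^2\le L\eta^2K_rw\sigma^2=h\nu.$$

Now apply (10) to $F$, using $\|h\boldsymbol u+\eta\boldsymbol z\|^2\le3h^2\|\boldsymbol u\|^2+\frac32\eta^2\|\boldsymbol z\|^2$ and $Lh<\theta$:

$$\begin{aligned}
\mathbb EF(\boldsymbol g_{r+1}^0)-\mathbb EF(\boldsymbol x)
&\le-h\left(1-\frac\theta{1-\theta}-\frac{3\theta}{2(1-\theta)^2}\right)a^2+\frac34h\nu\\
&\le-(1-3\theta)\,h\,(a^2-\nu).
\end{aligned}$$

The last step holds because $\theta\le1/12$ implies $\frac1{1-\theta}+\frac3{2(1-\theta)^2}\le\frac{348}{121}<3$ and $\frac34\le1-3\theta$. Since $a\ge\gamma$, this proves (13). ∎

## Appendix B: Proof of Theorem 1

*Proof of (8).* By (3), Chebyshev's inequality and the union bound give

$$\mathbb P\left(\sum_{r=1}^TR_r<\frac{2T}{3q}\right)\le\frac{TP_O/q^2}{(T/(3q))^2}=\frac{9P_O}T,\qquad\mathbb P\left(\max_{r\in[T]}R_r>\rho_T\right)\le TP_O^{\rho_T}.$$

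Fix $\boldsymbol R$ outside these two events. The samples are independent of $\boldsymbol R$, so Lemma 1 applies with $n=T$, $N\ge2TI/(3q)$, and $K\le I\rho_T$. Take $\theta=1/12$. The first entry in (6) is at most

$$\eta Lw\sigma^2+\frac{2q\Delta}{\eta TI}=\epsilon_0.$$

For the second entry, $I/q\ge1$ and $Mw\ge1$ give $B^2\le4L\Delta+2\sigma^2\le\frac{2I}q\sqrt{MT}\,\epsilon_0$. Since $288<17^2$,

$$(12\eta LI\rho_TB)^2\le\frac{288M^{3/2}I^3\rho_T^2}{q\sqrt T}\,\epsilon_0\le\epsilon_0. \tag{15}$$

Thus $\Gamma_T\le\epsilon_0$.

*Proof of (9).* The condition $\rho_T\ge1$ implies $T>64MI^2/q^2$, and (3) gives $\mathbb ER^2\le2/q^2$. Taking expectations in (4), we obtain

$$0<\mu_1\le\frac1{2q},\qquad\mu_2\ge\frac{L\Delta}{I\sqrt{MT}}+\sqrt{\frac MT}\,\frac{w\sigma^2}{2q}=\frac{\epsilon_0}{2q}.$$

Hence $\mu_2/\mu_1\ge\epsilon_0$, and the remaining terms in (5) are nonnegative.

Finally, $\rho_T$ grows as a positive multiple of $T^{1/4}$ and $P_O<1$. So $9P_O/T+TP_O^{\rho_T}$ tends to zero and is eventually below $0.0014$. This expression involves only $T$, $M$, $I$, and $P_O$. ∎

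## Appendix C: Proof of Proposition 1

*Proof of (i) and (ii).* Condition on $\boldsymbol R$ and apply Lemma 1 with $n=S\le T$ and $N\ge TI$. For (i), choose $\theta\in(0,1/12]$ with $1/(1-3\theta)\le2q$, which is possible because $2q>1$. For (ii), take $\theta=1/12$. In each case the first entry in (6) is at most the asserted bound.

By (15), the second entry is at most $\epsilon_0$ whenever $\max_{r\in[T]}R_r\le12\theta\rho_T$. For large $T$, this fails with probability at most $TP_O^{\lfloor12\theta\rho_T\rfloor}$, which tends to zero.

*Proof of (iii).* Define $c>0$ by $c^2=\Delta/(\eta TI+\frac1{2L})$. Give every client exact gradients of the same function on $\mathbb R$,

$$F(x)=\begin{cases}Lx^2/2,&|x|\le c/L,\\ c|x|-c^2/(2L),&|x|>c/L.\end{cases}$$

Assumptions 1–3 hold with $F^\star=0$ and $\sigma=D_m=0$. Start at $c/L+\eta cTI$, where $F=\Delta$. The gradient equals $c$ throughout the first $TI$ steps, and every epoch $r\le S$ begins after at most $(T-1)I$ steps. Therefore

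$$\Gamma_S=c^2\sim\frac{L\Delta}{I\sqrt{MT}}.$$

In (5), we have $\mu_2=L\Delta/(I\sqrt{MT})$, $\sigma_2=0$, and $\mu_1\to1/(2q)$, while $\sigma_1$ stays bounded. Hence $\epsilon(P_O)/\Gamma_S\to2q<1$. ∎

## References

[1] S. Weng, C. Ren, M. Xiao, and M. Skoglund, "Cooperative gradient coding," arXiv:2507.05230, 2025.

[2] S. Weng, C. Li, M. Xiao, and M. Skoglund, "Cooperative gradient coding for semi-decentralized federated learning," with supplementary file, 2024. Conference version of [1], cited here as described in [1].

[3] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," in *Proc. ICML*, 2017.

[4] S. U. Stich, "Local SGD converges fast and communicates little," in *Proc. ICLR*, 2019.

[5] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

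[6] T. Qin, S. R. Etesami, and C. A. Uribe, "The role of local steps in local SGD," arXiv:2203.06798, 2022.

[7] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

[8] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," in *Proc. NeurIPS*, 2020.

[9] A. Khaled and P. Richtárik, "Better theory for SGD in the nonconvex world," arXiv:2002.03329, 2020.

[10] R. Das, A. Acharya, A. Hashemi, S. Sanghavi, I. S. Dhillon, and U. Topcu, "Faster non-convex federated learning via global and local momentum," arXiv:2012.04061, 2020.

[11] K. Huang, X. Li, and S. Pu, "Distributed stochastic optimization under a general variance condition," *IEEE Trans. Autom. Control*, 2024.

[12] Z. Wang, K. Huang, K. H. Johansson, and S. Pu, "On federated averaging with partial participation under the ABC variance condition," arXiv:2611.14239, 2026.

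[13] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.
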